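# Sharp Trade-offs between Lower and Upper Barrier Bounds in Finite-time Verification of Reversible Stochastic Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue's time-independent barrier conditions bound, from both sides, the probability that a stochastic discrete-time system exits a safe set, or safely reaches a target, within $N$ steps. This paper asks how far apart the best lower and upper bounds can be when all measurable barrier functions are allowed. We answer this for reversible systems whose first step has a density of $L^2$ norm at most $K$. If the best lower bound is at most $e^{-rN}$, then the best upper bound is at most $Ke^{-\Psi(r)N}$, up to a constant factor and an arbitrarily small loss in the rate. The function $\Psi$ is explicit and optimal for every $r>0$. For the same systems, we extract a new lower bound from the same constraints. It has a strictly better trade-off curve, which no sound lower bound can improve. The main tool is a Carne–Varopoulos inequality in which distance is replaced by the smallness of one hitting probability.

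## 1. Introduction

Barrier certificates reduce statements about trajectories to inequalities on a function of the state. For stochastic systems over an infinite horizon, the method goes back to [2], and necessary and sufficient conditions are now available [3]. Over a finite horizon, Kushner's inequalities [4] and their descendants [5, 6] give upper bounds on exit probabilities. Xue [1] enlarged their parameter range and added conditions for lower bounds, partly so that each bound could be used to judge the other. Further conditions were derived from dynamic programming in [7], and a boundedness requirement of [1] was removed in [8]. Sharper bounds can be obtained by using one function per time step [9], and a finite-horizon converse theorem holds for elliptic diffusions [10].

These works leave open whether the two bounds of [1] constrain each other. If every lower-bound certificate fails, must a good upper-bound certificate exist? In general the answer is no (Remark 1). We show that it is yes for reversible systems, which include the random walk studied in [1], and we find the exact relation between the exponential rates.

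The closest probabilistic result is the Carne–Varopoulos bound [11, 12], which compares a reversible chain with the simple random walk. It requires that the target cannot be reached in fewer than a given number of steps, so one rare long jump makes it vacuous. Sağlam [13] used the entropy of conditioned walks to bound later transition probabilities from below by earlier ones. We need the opposite direction. For diffusions, that direction corresponds to the monotonicity of the rescaled entropic cost, which follows from a formula of Conforti and Tamanini [14]. We borrow this entropy viewpoint. The difficulty is discrete time, where speed is limited and the diffusive scaling fails.

Our contributions concern reversible systems with an initial density of norm at most $K$ (Assumption 1), and measurable certificates.

1. We prove a Carne–Varopoulos inequality that needs no distance (Theorem 1).
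2. We give new lower bounds for both verification problems, using the single function and the constraints of [1] (Theorem 2). On the simple random walk they attain the true exponential rate, which the conditions of [1] and [8] cannot.
3. We determine the optimal trade-off between lower and upper rates, both for [1] and for the new bound (Theorem 3, Examples 1 and 2). When $K$ is negligible, the bounds are polynomially related as long as the upper bound is at least $c^{-N}$ for a fixed $c<2$. The constant $2$ cannot be increased.

Section 2 states the problems. Section 3 proves the probabilistic inequality, and Section 4 applies it to verification. Section 5 contains the examples, and Section 6 concludes.

## 2. Preliminaries

Consider the system
$$x(l+1)=f(x(l),\theta(l)),\qquad x(0)=x_0, \tag{1}$$
with i.i.d. disturbances. Let $P(x,\cdot)$ be the law of $f(x,\theta)$, and let $Pv(x)=\mathbb E[v(f(x,\theta))]$. All sets and functions are Borel. Barrier functions are defined on a set containing the safe set $\mathcal X$ and its one-step successors. We write $\Pi_s$ for a Poisson variable with mean $s$.

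We treat the two verification problems together.

- For safety, let $D=\mathcal X$ and let $T$ be its complement.
- For reach-avoid with target $\mathcal X_r\subseteq\mathcal X$, let $D=\mathcal X\setminus\mathcal X_r$ and $T=\mathcal X_r$.

Let $x_0\in D$. Let $\tau$ be the first time the state is outside $D$ if it is then in $T$, and let $\tau=\infty$ otherwise. Put $p_t=\mathbb P(\tau\le t)$. The probability to be bounded is $p_N$, where $N\ge1$.

**Proposition 1 ([1, 4]).** *Let $\Phi(z)=\alpha z+\beta$, and let $\Phi^k$ be its $k$-th iterate.*

*(a) Let $\alpha\ge0$ and $\alpha+\beta\ge1$, with $\beta\ge0$ in the reach-avoid case. If*
$$Pv\le\Phi(v)\text{ on }D,\qquad v\ge1_T, \tag{2}$$
*then $p_k\le\Phi^k(v(x_0))$ for every $k$.*

*(b) Let $\alpha>1$, $\alpha+\beta>1$ and $v\le M$. If*
$$Pv\ge\Phi(v)\text{ on }D,\qquad v\le1\text{ on }T,\qquad(\alpha-1)v\le-\beta\text{ off }D\cup T, \tag{3}$$
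*then*
$$p_N\ge\frac{(\alpha^{N+1}v(x_0)-M)(\alpha-1)+\beta(\alpha^{N+1}-1)}{(\alpha+\beta-1)(\alpha^{N+1}-1)}.$$
*For safety, $\alpha=1$ is also allowed and gives $p_N\ge1+(v(x_0)-M)/(\beta(N+1))$.*

In part (a), $\alpha$ is the reciprocal of the parameter in [1]. The cases of [1, 4] with $\alpha+\beta<1$ are obtained by raising $\alpha$ to $1-\beta$.

Let $U_N$ be the infimum of the upper bounds on $p_N$ in (a), and $L_N$ the supremum of the lower bounds in (b), over all functions and parameters.

**Problem 1 (Mutual tightness).** How large can $U_N$ be when $L_N\le e^{-rN}$?

**Problem 2 (Better lower bounds).** Can a function satisfying (3) yield a lower bound with the best possible guarantee of this kind?

For $\alpha>1$, put $V_\alpha(x)=\mathbb E_x[\alpha^{-\tau}]$ and
$$V(\alpha)=V_\alpha(x_0)=(1-\alpha^{-1})\sum_{t\ge1}\alpha^{-t}p_t. \tag{4}$$
The substitution $w=((\alpha-1)v+\beta)/(\alpha-1+\beta)$ turns (3) into
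$$Pw\ge\alpha w\text{ on }D,\qquad w\le1_T\text{ off }D,\qquad\sup w<\infty. \tag{5}$$

**Lemma 1.** *Every solution of (5) has $w(x_0)\le V(\alpha)$. Moreover,*
$$L_N=\sup_{\alpha>1}\frac{\alpha^{N+1}V(\alpha)-1}{\alpha^{N+1}-1}, \tag{6}$$
*and, for every $\alpha>1$ and integer $t>N$,*
$$p_1^{(t-N)/(t-1)}\,p_t^{(N-1)/(t-1)}\le U_N\le\min\{1,\alpha^NV(\alpha)\}. \tag{7}$$

*Proof.* 1) The process $\alpha^{-k}w(x(k))$, stopped on leaving $D$, is a submartingale. Hence $w(x_0)\le V(\alpha)+\alpha^{-k}\max\{\sup w,0\}$, and we let $k\to\infty$.

The function $V_\alpha$ satisfies both (2) and (3) with $\beta=0$ and $M=1$. Together with $v\equiv1$ in (2), this gives "$\ge$" in (6) and the right side of (7).

2) Let $M'$ be the image of $M$ under the substitution. The lower bound in Proposition 1 equals $(\alpha^{N+1}w(x_0)-M')/(\alpha^{N+1}-1)$. It is nonpositive if $M'\le0$. Otherwise step 1, applied to $w/\min\{1,M'\}$, shows that it is at most $\min\{1,M'\}$ times the quotient in (6). The supremum in (6) is nonnegative, as is seen by letting $\alpha\to\infty$.

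For $\alpha=1$, the drift condition gives $\beta\,\mathbb E\tau\le M-v(x_0)$. The bound is then at most $1-\mathbb E\tau/(N+1)$, which is the limit of the quotient as $\alpha\downarrow1$. This proves (6).

3) For the left side of (7), let $v$ satisfy (2) and put $z_k=\Phi^k(v(x_0))\ge p_k$. We may assume $p_1>0$ and $z_0<1$. If $\beta\ge0$, then $z_k$ is nondecreasing, so $z_{k+1}/z_k=\alpha+\beta/z_k$ is nonincreasing. Thus $\log z_k$ is concave, which gives the claim.

If $\beta<0$, the problem is one of safety, and $c=-\beta/(\alpha-1)\in(0,1]$. Stopping the supermartingale $\alpha^{-k}(v(x(k))-c)$ gives $z_N\ge c+(1-c)\alpha^NV(\alpha)$. This is at least $\min\{1,\alpha^NV(\alpha)\}$, so the case $\beta=0$ applies. ∎

The quotient in (6) is at most $V(\alpha)$, and is positive only if $V(\alpha)>\alpha^{-N-1}$. Also, (6) gives $V(\alpha)\le L_N+\alpha^{-N-1}$.

**Assumption 1.** There is a probability measure $\mu$ on $D$ such that $\mu(dx)P(x,dy)$ is symmetric on $D\times D$. The restriction of $P(x_0,\cdot)$ to $D$ has a $\mu$-density $\rho$ with $\|\rho\|_{L^2(\mu)}\le K$, where $K\ge1$.

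For bounded $D$ of positive volume, this covers $x(l+1)=x(l)+\theta(l)$ in any dimension, with any symmetric square-integrable noise density. It also covers linear systems with a symmetric matrix and isotropic Gaussian noise. Finite irreducible reversible chains are a further example. The sets need no regularity, but $K$ can be large if $x_0$ lies in a region of small $\mu$-measure.

Finally, the rate function of the simple random walk is
$$I(b)=\sup_{\lambda\ge0}\,(b\lambda-\log\cosh\lambda),\qquad0\le b\le1. \tag{8}$$
It increases continuously from $0$ to $\log2$, and $I(b)\sim b^2/2$ as $b\to0$. For $b<1$, the supremum is attained at $\tanh\lambda=b$.

## 3. Finite-time Probabilities of Reversible Systems

The switched systems of [1] freeze the state on $T$, which destroys symmetry. We instead replace $T$ by one heavy state from which return is possible. Call an operator on the $L^2$ space of a finite measure *admissible* if it is a self-adjoint contraction that preserves nonnegativity.

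**Lemma 2.** *Under Assumption 1, there are an admissible $B$ and vectors $\xi,\zeta\ge0$ of norm at most one such that $m_k=\langle\xi,B^k\zeta\rangle$ satisfies*
$$\frac{p_{k+1}}{4K}\le m_k\le\frac{p_{k+1}}{2K}\qquad(k\ge0). \tag{9}$$

*Proof.* By symmetry and Jensen's inequality, $Au(x)=\int_Du(y)P(x,dy)$ is admissible on $L^2(\mu)$. Put $g(x)=P(x,T)$ and $q(x)=\mathbb P_x(\tau<\infty)$, so that $q=Aq+g$ on $D$. On $L^2(\mu)\oplus\mathbb R$, define
$$B(u,c)=\Big(Au+\frac{cg}{\sqrt3},\ \frac{\langle g,u\rangle}{\sqrt3}+c-\frac{c\langle g,q\rangle}3\Big).$$
This operator is self-adjoint and preserves nonnegativity. The quadratic form of $\mathrm{Id}-B$ at $(u,c)$ equals that of $\mathrm{Id}-A$ at $u-cq/\sqrt3$, so it is nonnegative. Therefore $|\langle z,Bz\rangle|\le\langle|z|,B|z|\rangle\le\|z\|^2$, and $B$ is admissible.

Let $\zeta=(0,1)$. Its projection on the fixed vector $(q,\sqrt3)$ has squared norm at least $3/4$. Hence $c_k=\langle\zeta,B^k\zeta\rangle\in[1/2,1]$.

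Take $\xi=(\sqrt3\rho,p_1)/(2K)$. The first component of $B^k\zeta$ is $\sum_{i<k}c_{k-1-i}A^ig/\sqrt3$, and $\langle\rho,A^ig\rangle=\mathbb P(\tau=i+2)$. Thus
$$2Km_k=\sum_{j=1}^{k+1}\mathbb P(\tau=j)\,c_{k+1-j},$$
which proves (9). ∎

The next lemma says that such a sequence, after Poisson smoothing, can grow quickly only while it is very small. Part (a) is the main estimate. Part (b) is the analogue of the monotonicity in [14]. The symmetrization in step 2 is familiar from speed limits in stochastic thermodynamics [15].

**Lemma 3.** *Let $B$ be admissible, let $\xi,\zeta\ge0$ have norm at most one, and put $m_k=\langle\xi,B^k\zeta\rangle$. For $s>0$, let $F_n=F_n(s)=\mathbb E[m_{n+\Pi_s}]$.*

*(a) If $n\ge1$, $\lambda>0$ and $F_n>F_{n-1}\cosh\lambda$, then $F_n\le\exp(-nI(\tanh\lambda)+2n/s)$.*

*(b) If $t\ge s$, then $F_0(t)\le F_0(s)^{s/t}$.*

*Proof.* 1) We first reduce to matrices. Choose increasing finite partitions generating a $\sigma$-algebra for which $\xi$ and all $B^k\zeta$ are measurable. Compress $B,\xi,\zeta$ by the corresponding conditional expectations. Each $m_k$ converges to its original value, and so does each $F_n$, since $0\le m_k\le1$.

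In the basis of normalized indicators, the compressed operator is a symmetric nonnegative matrix. A small perturbation and rescaling make all entries of $B,\xi,\zeta$ positive. Both assertions pass to the limit, the hypothesis in (a) being strict. We therefore work in this positive finite case.

For (a), put $r_n=F_n/F_{n-1}$. Since $r_n>1$ and all $F_k\le1$, there is a first $n'\ge n$ with $r_{n'+1}\le r_{n'}$. Then $r_{n'}\ge r_n$ and $F_n\le F_{n'}\le1$, so $-\frac1n\log F_n\ge-\frac1{n'}\log F_{n'}$. As $I$ is increasing, it suffices to prove the conclusion when
$$r_{n+1}\le r_n=\cosh\lambda.$$

2) For $0\le k\le n$, define
$$u_k=B^ke^{s(B-\mathrm{Id})/2}\xi,\qquad w_k=B^{n-k}e^{s(B-\mathrm{Id})/2}\zeta,\qquad H_k=\frac1{2F_n}\sum u_kw_k\log\frac{w_k}{u_k}.$$
Operations on vectors are coordinatewise, and $u_kw_k/F_n$ is a probability vector. Jensen's inequality gives $2H_n\le\log(\|w_n\|^2/F_n)$ and $-2H_0\le\log(\|u_0\|^2/F_n)$. Hence
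$$H_n-H_0\le-\log F_n. \tag{10}$$

Fix $k<n$ and put
$$\varphi=\tfrac12\log\frac{w_{k+1}}{u_k},\qquad\psi=\sqrt{u_kw_{k+1}},\qquad\Delta_{ij}=\varphi_j-\varphi_i,\qquad S_{ij}=\frac{\psi_iB_{ij}\psi_j}{F_n}.$$
The matrix $S$ is symmetric, with total mass $\sigma\le\|\psi\|^2/F_n=1/\cosh\lambda$. The matrix
$$J_{ij}=S_{ij}e^{\Delta_{ij}}=u_k(i)B_{ij}w_{k+1}(j)/F_n$$
is a probability distribution with marginals $u_kw_k/F_n$ and $u_{k+1}w_{k+1}/F_n$. By symmetry, $\sum S\cosh\Delta=1$ and $\sum J\Delta=\sum S\Delta\sinh\Delta$.

The quantity $\Delta\sinh\Delta$ is a convex function of $\cosh\Delta$, because its derivative $1+\Delta\coth\Delta$ increases with $|\Delta|$. Write $1/\sigma=\cosh\lambda'$, so that $\lambda'\ge\lambda$. Jensen's inequality for $S/\sigma$ gives
$$\sum J\Delta\ge\lambda'\tanh\lambda'\ge\lambda\tanh\lambda.$$
Computing the same sum from the marginals gives
$$\sum J\Delta=H_{k+1}-H_k+\frac1{2F_n}\sum u_{k+1}w_{k+1}\log\frac{u_{k+1}}{u_k}+\frac1{2F_n}\sum u_kw_k\log\frac{w_k}{w_{k+1}}. \tag{11}$$

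3) The smoothing controls the last two terms. Let $\omega_l=\mathbb P(\Pi_{s/2}=l)$ and $z_l=B^{k+1+l}\xi$. Then $u_{k+1}=\sum_{l\ge0}\omega_lz_l$ and $u_k\ge\sum_{l\ge0}\omega_{l+1}z_l$. Since $\omega_l^2/\omega_{l+1}=\omega_{l-1}+2\omega_l/s$, the Cauchy–Schwarz inequality gives
$$u_{k+1}^2/u_k\le Bu_{k+1}+\tfrac2su_{k+1}.$$
By Jensen's inequality,
$$\frac1{F_n}\sum u_{k+1}w_{k+1}\log\frac{u_{k+1}}{u_k}\le\log\Big(r_{n+1}+\frac2s\Big)\le\log\cosh\lambda+\frac2s.$$
The other sum in (11) obeys the same bound, with $\xi$ and $\zeta$ exchanged. Thus $H_{k+1}-H_k\ge I(\tanh\lambda)-2/s$. Summing over $k$ and using (10) proves (a).

4) For (b), let $F=F_0(s)$ and let $F'$ be its derivative in $s$. For $0\le y\le s$, use $u=e^{y(B-\mathrm{Id})}\xi$ and $w=e^{(s-y)(B-\mathrm{Id})}\zeta$. Define $H,\Delta,S$ from $u,w,F$ as above. Now $\sum S\le1$ and $\sum S\cosh\Delta=1+F'/F$. Differentiating, and using $\Delta\sinh\Delta\ge2(\cosh\Delta-1)$, we obtain
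$$\frac{dH}{dy}=\sum S\Delta\sinh\Delta-\frac{F'}F\ge\frac{F'}F.$$
The endpoint estimate (10) yields $sF'/F\le-\log F$. Hence $s\log F_0(s)$ is nonincreasing. ∎

We now integrate part (a). For integers $1\le n<N$ and real $0<a<n$, put
$$s=\frac{N-n}2\sqrt{1-\frac{a^2}{n^2}},\qquad G_t=\exp\Big(-tI(a/t)+\frac{2t}s\Big)\quad(t\ge n). \tag{12}$$
Apart from the factor $e^{2t/s}$, $G_t$ is the Chernoff bound for a simple random walk to travel distance $a$ in $t$ steps. That factor is bounded when $s$ and $t$ are of order $N$. The theorem says that a target which appears to lie at distance $a$ at one horizon continues to do so afterwards.

**Theorem 1.** *Under Assumption 1, if $p_N\le KG_n$, then $p_t\le4KG_t$ for every integer $t\ge n$.*

*Proof.* Apply Lemma 3 to the sequence of Lemma 2, with $s$ from (12). Since $p_t$ is nondecreasing, (9) gives $p_t\le4KF_t$. We prove $F_t\le G_t$ by induction.

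1) Let $\tanh\lambda=a/n$. We may assume $G_n\le1$. If $F_{n+1}>F_n\cosh\lambda$, Lemma 3(a) gives $F_n\le F_{n+1}\le G_n^{(n+1)/n}\le G_n$. Otherwise,
$$\mathbb E[\Pi_s\,m_{n+\Pi_s}]=sF_{n+1}\le\tfrac12(N-n)F_n.$$
By Markov's inequality, at least half of $F_n$ comes from the event $\Pi_s<N-n$. On this event $m_{n+\Pi_s}\le p_N/(2K)$. Hence $F_n\le p_N/K\le G_n$.

2) Let $t>n$ and $\tanh\lambda=a/t$. If $F_t>F_{t-1}\cosh\lambda$, Lemma 3(a) gives $F_t\le G_t$. Otherwise $F_t\le G_{t-1}\cosh\lambda\le G_t$, because (8) gives
$$(t-1)I\Big(\frac a{t-1}\Big)\ge a\lambda-(t-1)\log\cosh\lambda=tI(a/t)+\log\cosh\lambda.\qquad∎$$

## 4. Finite-time Safety and Reach-avoid Verification

### 4.1. Sufficient Conditions for Lower Bounds

Formula (6) allows for the possibility that almost every trajectory reaches $T$ immediately after the deadline. Theorem 1 limits this behaviour, so the same function can prove more. Part (a) below applies at all rates. Part (b) is designed for $\log(1/p_N)\ll N$ and has simpler constants.

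**Theorem 2.** *Let Assumption 1 hold, and let $w$ satisfy (5) with $\alpha>1$.*

*(a) Let $n,a,s$ be as in (12), and suppose that $\alpha=e^{2/s+1/N}\cosh\lambda$ for some $\lambda\ge0$. Then*
$$p_N\ge\min\big\{KG_n,\ w(x_0)-4KN(\log\alpha)\,e^{-a\lambda}\big\}. \tag{13}$$

*(b) Let $0<\delta<1$, $\Lambda=4(1-\delta)(\alpha-1)N$ and $C=3+\sqrt{2\pi\Lambda}$. If $w(x_0)>2CKe^{-\Lambda}$, then*
$$p_N\ge w(x_0)/C-e^{-\delta^2N/2}.$$

*Proof.* 1) For (a), we may assume $p_N\le KG_n$. By (8), $G_t\le e^{-a\lambda}\alpha^te^{-t/N}$. Theorem 1 therefore gives
$$p_t\le p_N+4Ke^{-a\lambda}\alpha^te^{-t/N}\qquad(t\ge1).$$
Insert this in (4), using $1-\alpha^{-1}\le\log\alpha$ and $\sum_{t\ge1}e^{-t/N}\le N$. The result is $w(x_0)\le V(\alpha)\le p_N+4KN(\log\alpha)e^{-a\lambda}$.

2) For (b), put $Q(t)=\mathbb E[p_{1+\Pi_t}]$ and $s=(1-\delta)N$. Define $\ell\in(0,\Lambda]$ by $2Ke^{-\ell}=\max\{Q(s),2Ke^{-\Lambda}\}$. By (9), Lemma 3(b) and the monotonicity of $Q$,
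$$Q(t)\le Q(s)+4Ke^{-\ell s/t}\qquad(t>0).$$
Using (4) and $\Lambda\ge\ell$, we get
$$\alpha V(\alpha)=\int_0^\infty e^{-u}Q\Big(\frac u{\alpha-1}\Big)du\le2Ke^{-\ell}+4K\int_0^\infty e^{-u-\ell^2/(4u)}\,du.$$
Substitute $y=\sqrt u-\ell/(2\sqrt u)$. The exponent becomes $-\ell-y^2$, and
$$\frac{du}{dy}=y+\frac{y^2+\ell}{\sqrt{y^2+2\ell}}\le y+|y|+\sqrt{\ell/2}.$$
The last integral is thus at most $(1+\sqrt{\pi\ell/2})e^{-\ell}$. Hence $w(x_0)\le C\max\{Q(s),2Ke^{-\Lambda}\}$, and the hypothesis forces $Q(s)\ge w(x_0)/C$. Finally, the Poisson Chernoff bound gives $Q(s)\le p_N+\mathbb P(\Pi_s\ge N)\le p_N+e^{-\delta^2N/2}$. ∎

With $\sup w=1$, Proposition 1(b) needs $w(x_0)>\alpha^{-N-1}$. For $\alpha$ near one, Theorem 2(b) lowers this threshold to about $\alpha^{-4N}$, apart from the factor $2CK$. The constraints on $w$ are unchanged, so one may always take the larger of the old and new bounds.

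### 4.2. Guarantees for Upper Bounds

Let $\widehat L_N$ be the supremum of $0$ and all the bounds (13). Then $\widehat L_N\le p_N$. For $r>0$, define
$$b_1(r)=\frac r{\operatorname{arcosh}e^r},\qquad b_2(r)=I^{-1}(\min\{r,\log2\}),$$
$$\Psi(r)=I(b_1(r)),\qquad\Upsilon(r)=r-\log\cosh\frac r{b_2(r)}.$$

Since $r/b_2<\operatorname{artanh}b_2$, with $\operatorname{artanh}1=\infty$, we have
$$\Upsilon(r)=\max_{\lambda\ge0}\big(\min\{r,b_2\lambda\}-\log\cosh\lambda\big).$$
The number $b_1$ is the mean of $\tanh$ over $[0,\operatorname{arcosh}e^r]$. So $\lambda=\operatorname{artanh}b_1$ satisfies $I(b_1)<b_1\lambda<r$, and in particular $b_1<b_2$. Inserting this $\lambda$ in the maximum gives $\Psi(r)<\Upsilon(r)$. Both functions are positive, continuous and nondecreasing, and tend to $\log2$ as $r\to\infty$. As $r\to0$, $\Psi(r)\sim r/4$ and $\Upsilon(r)\sim3r/4$.

The next theorem, with the matching Examples 1 and 2, solves Problems 1 and 2 at the level of exponential rates.

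**Theorem 3.** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that the following hold under Assumption 1 for all $N\ge1$ and $r>0$.*

*(a) If $L_N\le e^{-rN}$, then $U_N\le C_\eta Ke^{-(\Psi(r)-\eta r)N}$.*

*(b) If $\widehat L_N\le e^{-rN}$, and in particular if $p_N\le e^{-rN}$, then $U_N\le C_\eta Ke^{-(\Upsilon(r)-\eta r)N}$.*

*Proof.* Fix $0<\delta<\min\{1/8,\eta/5\}$, and let $C$ denote constants depending only on $\delta$. Since $U_N\le1$ and $\Psi,\Upsilon\le\log2$, we may assume $N\ge2/\delta$. In both parts we will choose $s\ge\delta^{3/2}N/8$ and $\lambda$ with $\log\cosh\lambda\le r$, and set $\alpha=e^{2/s+1/N}\cosh\lambda$. Then
$$\alpha^N\le C\cosh^N\lambda,\qquad N\log\alpha\le Ce^{\delta rN}. \tag{14}$$

1) For (a), let $\lambda_1=\operatorname{arcosh}e^r$, $b=b_1(r)$, $\lambda=\operatorname{artanh}b<\lambda_1$ and $t_0=Nb/\tanh\lambda_1$. Concavity of $\tanh$ gives $t_0\ge N/2$. By (6), $V(e^r)\le2e^{-rN}$. Markov's inequality then gives
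$$p_t\le2e^{-Nb\lambda_1}\cosh^t\lambda_1\qquad(t\ge0). \tag{15}$$

Put $N'=\lfloor t_0\rfloor$, $n=\lfloor(1-\delta)N'\rfloor$ and $a=(1-\delta)n\tanh\lambda_1$. Then $(1-4\delta)Nb\le a\le Nb$. Define $s$ and $G_t$ by (12) with $N'$ in place of $N$. Since $N'-n\ge\delta N/4$ and $1-a^2/n^2\ge\delta$, we have $s\ge\delta^{3/2}N/8$.

By (15), $p_{N'}\le2e^{-t_0I(\tanh\lambda_1)}\le2KG_n$. Theorem 1, with horizon $N'$ and constant $2K$, yields
$$p_t\le8Ke^{-a\lambda}\alpha^te^{-t/N}\qquad(t\ge n).$$
For $t<n$ the same inequality follows from (15), because $y\mapsto Nby-t\log\cosh y$ increases on $[0,\lambda_1]$ when $t\le t_0$. Summing in (4) gives $V(\alpha)\le8KN(\log\alpha)e^{-a\lambda}$. By (7), (14) and $b\lambda\le r$,
$$U_N\le CKe^{5\delta rN}e^{-N(b\lambda-\log\cosh\lambda)}=CKe^{-(\Psi(r)-5\delta r)N}.$$

2) For (b), let $b=b_2(r)$, $\lambda=r/b$, $n=\lfloor(1-\delta)N\rfloor$ and $a=(1-\delta)bn$. Then (12) gives $s\ge\delta^{3/2}N/2$, and $a\lambda\ge(1-3\delta)rN$. Also $nI(a/n)<rN$, so $KG_n>e^{-rN}\ge\widehat L_N$. Taking $w=V_\alpha$ in (13), we conclude that
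$$V(\alpha)\le e^{-rN}+4KN(\log\alpha)e^{-a\lambda}\le CKe^{-(1-4\delta)rN}.$$
Now (7) and (14) give the claim. ∎

**Corollary 1.** *Consider a sequence of problems satisfying Assumption 1, with $0<U_N\to0$ and $\log K=o(\log(1/U_N))$.*

*(a) If $U_N\ge c^{-N}$ for a fixed $c\in(1,2)$, then eventually $L_N\ge U_N^\kappa$, where $\kappa$ depends only on $c$.*

*(b) If $\log(1/U_N)=o(N)$, then $L_N\ge U_N^{4+o(1)}$ and $\widehat L_N\ge U_N^{4/3+o(1)}$.*

*Proof.* Write $U_N=e^{-uN}$. Suppose that eventually $\Psi(\kappa u)\ge(1+\varepsilon)u$, for some fixed $\varepsilon>0$. If $L_N\le U_N^\kappa$, Theorem 3 with $\eta=\varepsilon/(2\kappa)$ gives $1\le C_\eta KU_N^{\varepsilon/2}$, which is eventually false.

In (a), such a $\kappa$ exists because $\Psi$ is increasing, has positive slope at zero, and has limit $\log2>\log c$. In (b), any $\kappa>4$ works. The same argument with $\Upsilon$ allows any $\kappa>4/3$. ∎

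**Remark 1.** Reversibility cannot be dropped. Let the state move from $0$ to $\pm1$ with equal probability, stay at $-1$, and increase by one from every positive state. For $\mathcal X=\{-1,\dots,N-1\}$, we have $V(\alpha)=\alpha^{-N}/2$. Thus $U_N=p_N=1/2$, while (6) gives $L_N\le2^{-N}$.

## 5. Examples

The first two examples show that neither curve in Theorem 3 can be raised at any point. We use two elementary facts. First, $\log\cosh y\ge\sqrt{1+y^2}-1\ge y^2/(y+2)$ for $y\ge0$. Second, a simple random walk ends at or above $d$ after $t$ steps with probability $e^{-(I(b)+o(1))t}$ when $d/t\to b\in(0,1)$.

**Example 1.** Let $x(l+1)=x(l)+\theta(l)$ with $\theta(l)$ uniform on $\{-1,1\}$, $x_0=0$ and $\mathcal X=(-d,d)$. Assumption 1 holds with $\mu$ uniform on the integers of $\mathcal X$ and $K=\sqrt d$. Optional stopping gives $V(\cosh\lambda)=1/\cosh(d\lambda)$.

Fix $r>0$, put $b=b_1(r)$ and $d=\lfloor bN\rfloor+1$, and let $N\to\infty$. By (7) and the second fact, both $p_N$ and $U_N$ equal $e^{-(\Psi(r)+o(1))N}$.

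A positive quotient in (6), with $\alpha=\cosh\lambda$, requires
$$\frac{d^2\lambda^2}{d\lambda+2}<(N+1)\log\cosh\lambda.$$
Since $\log\cosh\lambda\le\lambda^2/2$, this forces $d\lambda\to\infty$. It then forces $(\log\cosh\lambda)/\lambda\ge b-o(1)$, that is, $\lambda\ge\operatorname{arcosh}e^r-o(1)$. The quotient is at most $2e^{-d\lambda}$, so
$$L_N\le e^{-(r-o(1))N}.$$
Applying this with slightly larger $r$ and using continuity shows that $\Psi(r)$ is optimal.

The new bound has the true rate here. In (13), take $w=V_\alpha$, $n=\lfloor(1-\delta)N\rfloor$, $a=(b+\delta)N$ and $\lambda=I(b)/b$, with $\delta$ small. Then $V(\alpha)=e^{-(I(b)+o(1))N}$, the subtracted term is exponentially smaller, and $KG_n\ge e^{-nI(a/n)}$. Letting $\delta\to0$ gives $\widehat L_N=p_N^{1+o(1)}$. For $b=1/2$, the rate of $p_N$ and $\widehat L_N$ is about $0.131$, whereas that of $L_N$ is at least $0.609$.

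**Remark 2.** The refined condition of [8, Theorem 1] obeys the same upper estimate as $L_N$ in Example 1. For $\alpha\ge0$, it requires $v\le1_T$, $Pv\ge\Phi(v)$ on $\mathcal X$ and $\Phi^N(v)\le1$ on $T$. It concludes that $p_N\ge z$, where $z=\Phi^N(v(0))$.

Suppose $z>0$ and $N$ is large. Then $\beta>0$, and $\alpha>0$ because $Pv(0)\le0$. Let $\sigma$ be the hitting time of $\pm(d-1)$. Stopping the submartingale $\Phi^{N-k}(v(x(k)))$ gives $z\le\mathbb E[\Phi^{N-\min\{\sigma,k\}}(0)]$ for every $k$.

If $\alpha\le1$, then $\Phi^j(0)$ is increasing and concave in $j$, and Jensen's inequality contradicts $\mathbb E\sigma=(d-1)^2>N$. So $\alpha=\cosh\lambda>1$ and $\cosh((d-1)\lambda)\le\cosh^N\lambda$. As before, $\lambda\ge\operatorname{arcosh}e^r-o(1)$. With $c=\beta/(\alpha-1)$, the function $(\Phi^N(v)+c)/(1+c)$ satisfies (5). Hence $z\le V(\alpha)\le e^{-(r-o(1))N}$.

**Example 2.** Modify Example 1 so that each step is replaced, with probability $\varepsilon$, by a jump of size $\pm2d$. A jump always exits $\mathcal X$, and Assumption 1 holds as before.

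Fix $r>0$, and take $b=b_2(r)$, $d=\lfloor bN\rfloor+1$ and $\varepsilon=e^{-rN}$. The walk without jumps exits by time $N$ with probability at most $2e^{-rN}$ if $b<1$, and zero if $b=1$. Thus $p_N\le(N+2)e^{-rN}$.

Let $\lambda=r/b$, $\gamma=b/\tanh\lambda>1$ and $t=\lceil\gamma N\rceil$. Then
$$p_1\ge e^{-rN},\qquad p_t\ge e^{-(r-\gamma\log\cosh\lambda+o(1))N}.$$
By (7), $U_N\ge e^{-(\Upsilon(r)+o(1))N}$. So $\Upsilon$ is optimal even when $\widehat L_N$ is replaced by $p_N$ itself, and no sound lower bound has a better curve. Letting $r\to0$ slowly in Examples 1 and 2 shows that the exponents $4$ and $4/3$ in Corollary 1 are optimal.

Finally, take $d=N+1$ and $\varepsilon=e^{-N^{3/2}}$. Then $p_N\le N\varepsilon$, while (7) with $t=N+1$ gives $U_N\ge2^{-N-o(N)}$. Hence Corollary 1(a) fails for every $c>2$.

**Example 3.** Consider the first example of [1] with smaller steps: $x(l+1)=x(l)+\theta(l)$, with $\theta(l)$ uniform on $[-h,h]$, $\mathcal X=[-1,1]$ and $x_0=0.2$. Take $h=10^{-3}$ and $N=60000$. Assumption 1 holds with $\mu$ uniform and $K=h^{-1/2}$.

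For $z>0$, the functions $e^{zx}$ and $\cosh(zx)$ are eigenfunctions of $P$ with eigenvalue $\alpha=\sinh(zh)/(zh)\le e^{z^2h^2/6}$. Optional stopping gives
$$V(\alpha)\le\frac{\cosh(0.2z)}{\cosh z}\le\frac1{\cosh(0.8z)}.$$
Taking $z=40$ gives $U_N\le2e^{-16}$. A positive quotient in (6) requires $0.8z+2>3.84/((N+1)h^2)$, so $L_N\le2e^{-61.99}$.

Now apply Theorem 2(b) with $w(x)=e^{28(x-1.001)}$ on $[-1.001,1.001]$ and $\delta=0.035$. Here $30.26<\Lambda<30.27$ and $C<16.8$. The threshold $2CKe^{-\Lambda}$ is below $8\times10^{-11}$, and $w(x_0)>1.8\times10^{-10}$. This gives the following bounds on $p_N$.

| Bound | Value |
|---|---|
| Best lower bound of [1], over all functions and parameters | $<2.4\times10^{-27}$ |
| Lower bound from Theorem 2(b) | $>10^{-11}$ |
| Upper bound of [1] | $<2.3\times10^{-7}$ |

We claim no improvement at the original parameters $h=0.1$ and $N=30$, where the constants in Theorem 2 are significant.

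## 6. Conclusion

For reversible systems with a square-integrable initial density, the failure of all lower-bound certificates forces a small upper bound, up to the factor $K$. We determined the optimal relation between the two rates. We also showed that the same constraints yield a new lower bound whose worst-case relation to the upper bound is as good as that of the exact probability.

Theorem 2 applies to any feasible function, including a polynomial found by semi-definite programming. Theorem 3 concerns measurable functions and gives no degree bound. Such bounds, and extensions to nonreversible systems, are natural next questions.
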